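# ONLY RADIAL FRÉCHET-MEAN NETWORKS FUSE ON A CURVED MANIFOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network of weighted Fréchet means *fuses* if it computes one fixed weighted mean of its inputs. Recent work shows that a particular depth-two block fuses only on flat regions. For other networks it gives a cubic test, which can be inconclusive. We decide fusion for every finite network on every smooth Riemannian manifold. Assign to each node its vector of path-product weights, and call the network *radial* if the two ends of every edge are collinear with the root in the weight simplex. On a nonflat local mean domain, a network fuses if and only if it is radial. The fusible networks are therefore the same in all curved geometries. Where the curvature tensor is not parallel, the obstruction is a fourth-order term whose coefficient is a sum of squares over the edges. On locally symmetric spaces that term vanishes, and we pass by analytic continuation to the hyperbolic plane and then to a tripod. No expansion of bounded order could replace this second argument: on space forms, non-fusible networks can agree with a single mean to arbitrarily high order.

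## 1 INTRODUCTION

Geometric networks aggregate covariance matrices, rotations, and hyperbolic embeddings by weighted Fréchet means (Chakraborty et al., 2022). In a vector space, any stack of averages is itself an average. Anonymous (2027) showed that curvature destroys this property for the block

$$(A\#_\alpha B)\#_\gamma(B\#_\beta C),\qquad \alpha,\beta,\gamma\in(0,1), \tag{1}$$

where $\#_t$ denotes geodesic interpolation. Their main classification (Theorem 3.2 there) states that (1) equals a fixed three-point mean on a local mean domain exactly when the domain is flat.

The same statement is false for general architectures, because some networks fuse on every manifold. Moreover, the cubic coefficient that detects the failure of (1) can vanish identically for a network that does not fuse. Both phenomena are exhibited in that paper, which leaves the general problem undecided:

> *Given a curved manifold, exactly which networks of Fréchet means compute a single Fréchet mean?*

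We answer this question with no restriction on depth, arity, or reuse of inputs. The metric need not be analytic, complete, or symmetric. Our contributions are:

- **A complete classification.** On a nonflat domain, fusion is equivalent to the vanishing of one nonnegative number $\mathcal A(\mathcal T)$ computed from the weights alone (Theorem 3.1).
- **A quartic error that cannot cancel.** At input radius $\rho\downarrow0$, the worst-case error is asymptotically at least $|\nabla R|\,\mathcal A(\mathcal T)\rho^4/384$ (Theorem 3.2).
- **A large-scale obstruction.** In the hyperbolic plane, every non-radial network has error proportional to $\rho$ as $\rho\to\infty$ (Theorem 3.3). This settles all locally symmetric spaces, including spheres and SPD matrices.
- **A limit on Taylor certificates.** On curved space forms, no fixed order of expansion decides fusion (Theorem 4.2).

One consequence is that a fusible network with three or more inputs already contains its fused layer as a node. On a curved space, such a mean cannot be assembled from other means.

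**Related work.** The closest work is Anonymous (2027), from which we take the fusion problem, its local setting, and the observation that the fused weights must be the path products. Failure of associativity for barycenters is well known in nonlinear martingale theory. Sturm (2002, Example 3.2) gives an example on the tripod, and Hiai & Lim (2018) give one for positive matrices. These results concern particular nestings. Poloni (2009) studies which permutation symmetries can be obtained by composing matrix means. The networks that do fuse generalize the fixed-point identity $z=\mathcal B_w(z\#_tx_1,\dots,z\#_tx_m)$; see Hiai & Lim (2017) and the references there.

Several ingredients of our proofs have precedents. Pennec (2019) expanded a single mean through fourth order and found a bias of the sample mean governed by $\nabla R$. We show that a component of the corresponding term has a fixed sign on every edge of every network. This use of positivity resembles the order barrier for splitting methods with positive coefficients (Suzuki, 1991). The folding maps on the tripod are those of Hotz et al. (2013). The scaling argument behind Theorem 4.2 is in the spirit of local controllability theory (Sussmann, 1987).

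## 2 MEAN TREES AND THEIR EFFECTIVE WEIGHTS

### 2.1 Intrinsic means and trees

Let $(\mathcal M,g)$ be a smooth Riemannian manifold of dimension at least two. A *local mean domain* is a relatively compact, strongly convex normal ball $U$ with the following property. For all $x_1,\dots,x_k\in U$ and all $\theta$ in the probability simplex $\Delta_{k-1}$, the function $\sum_j\theta_jd(\cdot,x_j)^2$ has a unique minimizer $\mathcal B_\theta(x_1,\dots,x_k)$ in $U$, and this is the only solution in $U$ of the Karcher equation

$$\sum_j\theta_j\operatorname{Log}_z x_j=0. \tag{2}$$

All sufficiently small balls about a point qualify (Karcher, 1977; Afsari, 2011). By uniqueness in (2), shrinking the domain does not change the means. We write $x\#_ty=\mathcal B_{(1-t,t)}(x,y)$.

A feed-forward network with one output unfolds into a finite rooted tree $\mathcal T$. Its leaves carry labels in $\{1,\dots,m\}$, and every label occurs. An internal node $N$ has children $N_j$ with positive weights $\theta_j$ that sum to one. The output $F_N$ and the *effective weight* $\omega^N\in\Delta_{m-1}$ are $x_i$ and the vertex $e_i$ at a leaf labeled $i$. At an internal node,

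$$F_N=\mathcal B_\theta(F_{N_1},\dots,F_{N_k}),\qquad \omega^N=\sum_j\theta_j\omega^{N_j}. \tag{3}$$

Their values at the root are denoted by $F_{\mathcal T}$ and $w$. Every $w_i$ is positive. We write $N\to N'$ for an edge from parent to child, and $\pi_N$ for the product of the weights on the path from the root to $N$.

### 2.2 Which trees are radial?

For $a,b\in\mathbb R^m$, put $\|a\wedge b\|^2=\sum_{i<j}(a_ib_j-a_jb_i)^2=\|a\|^2\|b\|^2-(a\cdot b)^2$.

**Definition 2.1 (Radial tree).** Set

$$\mathcal A(\mathcal T)=\sum_{N\to N'}\pi_{N'}\,\big\|(\omega^N-w)\wedge(\omega^{N'}-w)\big\|^2 . \tag{4}$$

The tree is *radial* if $\mathcal A(\mathcal T)=0$, that is, if $w,\omega^N,\omega^{N'}$ are collinear for every edge.

Radiality can be checked on the network without unfolding it, using $\mathcal O(m)$ arithmetic operations per edge. Every tree with $m\le2$ is radial. For larger $m$, call the segment $\ell_i=[w,e_i]$ the $i$th *leg* of the simplex.

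**Lemma 2.2 (Shape of a radial tree).** *Let $m\ge3$. Distinct legs meet only at $w$, and $\mathcal T$ is radial if and only if the two effective weights of each edge lie on a common leg.*

### 2.3 The fusion gap

For $p\in U$, define

$$\mathcal E_p(\rho)=\sup\big\{d(F_{\mathcal T}(x),\mathcal B_w(x)) : d(p,x_i)\le\rho\text{ for all }i\big\}.$$

Our conventions are $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and $R(X,Y,Z,W)=\langle R(X,Y)Z,W\rangle$. Let $|\nabla R|_p$ be the maximum of $(\nabla_ZR)(X,Y,Y,X)$ over unit vectors $Z$ and orthonormal pairs $X,Y$ at $p$. Each $\nabla_ZR$ has the symmetries of a curvature tensor and is determined by its sectional values. Hence $|\nabla R|_p=0$ only if $\nabla R$ vanishes at $p$.

## 3 CURVATURE RULES OUT FUSION OF EVERY NON-RADIAL TREE

**Theorem 3.1 (Classification of fusible networks).** *Let $U$ be a local mean domain with $R|_U\not\equiv0$. For every finite tree $\mathcal T$, the following are equivalent:*

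1. *there is $\widehat w\in\Delta_{m-1}$ with $F_{\mathcal T}=\mathcal B_{\widehat w}$ on $U^m$;*
2. *there are $\widehat w\in\Delta_{m-1}$ and $p\in U$ with $R_p\ne0$ such that $F_{\mathcal T}=\mathcal B_{\widehat w}$ near $(p,\dots,p)$;*
3. *$\mathcal T$ is radial.*

*In these cases $\widehat w=w$.*

**Interpretation.** On a flat domain every tree fuses (Anonymous, 2027, Theorem 4.2). Thus a tree fuses on $U$ if and only if $U$ is flat or the tree is radial. The block (1) has a node with effective weight $(1-\alpha,\alpha,0)$. This point lies on no leg, so the earlier classification is a special case.

A radial tree computes $z=\mathcal B_w(x)$, moves along the geodesics from $z$ to the inputs, and combines different geodesics only with weights that return it to $z$. This gives sufficiency (Appendix A). Necessity requires excluding cancellation among arbitrarily many non-radial edges. The argument depends on whether the curvature is parallel.

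**Non-parallel curvature.** Cubic errors from different edges can cancel, but one component of the quartic error cannot.

**Theorem 3.2 (Quartic barrier).** *Let $X,Y\in T_p\mathcal M$ be orthonormal, and write $[\cdot,\cdot]$ for the determinant on their span. Let $G$ be the group of the eight signed permutation matrices in this basis. Take $v_1,\dots,v_m\in\operatorname{span}\{X,Y\}$ with $\sum_iw_iv_i=0$, and put $\mu_N=\sum_i\omega^N_iv_i$. For every $Z\in T_p\mathcal M$,*

$$\begin{aligned}
&\frac18\sum_{h\in G}\Big\langle\operatorname{Log}_pF_{\mathcal T}\big(\operatorname{Exp}_p(\rho hv_1),\dots,\operatorname{Exp}_p(\rho hv_m)\big),Z\Big\rangle\\
&\qquad=\frac{\rho^4}{12}\,(\nabla_ZR)(X,Y,Y,X)\sum_{N\to N'}\pi_{N'}[\mu_N,\mu_{N'}]^2+\mathcal O(\rho^5).
\end{aligned} \tag{5}$$

*Consequently,*

$$\liminf_{\rho\downarrow0}\rho^{-4}\mathcal E_p(\rho)\ \ge\ \frac{|\nabla R|_p\,\mathcal A(\mathcal T)}{384}. \tag{6}$$

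The fused mean equals $p$ on all eight probes, so (5) is an average of fusion errors. The numerical constant in (6) does not depend on dimension, depth, or the number of inputs. The exponent is sharp: the cyclic tree of Anonymous (2027, Proposition C.5) is not radial, and its cubic defect vanishes in every geometry. Its gap is therefore $\Theta(\rho^4)$ wherever $\nabla R\ne0$. Appendix B proves the theorem.

**Parallel curvature.** When $\nabla R\equiv0$, the bound (6) gives no information. We use widely separated inputs instead. In the hyperbolic plane $\mathbb H^2$ all means exist and are unique, so $\mathcal E_p(\rho)$ is defined for every $\rho$.

**Theorem 3.3 (Linear gap at large scale).** *If $\mathcal T$ is not radial, then $\liminf_{\rho\to\infty}\mathcal E_p(\rho)/\rho>0$ on $\mathbb H^2$.*

**Proposition 3.4 (Transfer to the hyperbolic plane).** *Suppose that $\nabla R=0$ near $p$, that $R_p\ne0$, and that $F_{\mathcal T}=\mathcal B_w$ near $(p,\dots,p)$. Then $F_{\mathcal T}=\mathcal B_w$ on all of $(\mathbb H^2)^m$.*

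Both statements are proved in Appendix C. Together with Theorem 3.2 they yield the classification.

*Proof of Theorem 3.1.* Proposition A.1 gives (3)⇒(1), and (1)⇒(2) is immediate. Assume (2), and choose a small ball $V$ about $p$ such that equality holds on $V^m$. Comparing the linear terms in Lemma B.2 for $\mathcal T$ and for the single mean gives $\widehat w=w$.

If $\nabla R\neq0$ at some $q\in V$, then $\mathcal E_q(\rho)=0$ for small $\rho$, and (6) forces $\mathcal A(\mathcal T)=0$. Otherwise $\nabla R=0$ on $V$. Proposition 3.4 then shows that $\mathcal T$ fuses on $\mathbb H^2$, and Theorem 3.3 shows that it is radial. □

## 4 FROM THE CLASSIFICATION TO ARCHITECTURES AND CERTIFICATES

### 4.1 A fusible network contains its fused layer

Say that $N$ *reads* input $i$ if $\omega_i^N>0$. A node that reads only input $i$ outputs $x_i$. Call $N$ a *first mixing node* if it reads at least two inputs while each of its children reads only one. Every tree with $m\ge2$ has such a node.

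**Corollary 4.1 (Indecomposability of the mean).** *Let $m\ge3$, and suppose that $\mathcal T$ fuses on a nonflat local mean domain. Then every node reads either one input or all of them. Every first mixing node has at least $m$ children and outputs $\mathcal B_w(x)$.*

*Proof.* By Theorem 3.1 and Lemma 2.2, each $\omega^N$ lies on a leg. Every point of $\ell_i$ other than $e_i$ has all coordinates positive, which proves the first claim. A first mixing node $N$ therefore has, for each $i$, a child with effective weight $e_i$. The only leg containing $e_i$ is $\ell_i$, so $\omega^N\in\bigcap_i\ell_i=\{w\}$. Its children output copies of the inputs, and hence $F_N=\mathcal B_w(x)$. □

For $m\ge3$ on any nonflat domain, this decides the standard architectures at every choice of positive weights:

- A network whose nodes all have fewer than $m$ children never computes an $m$-point mean, whatever its size.
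- A convolutional network whose first windows contain between $2$ and $m-1$ inputs never fuses.
- A fully connected layered network with one output fuses if and only if all its first-layer nodes have the same weight vector. For the "if" direction, every later node averages identical points.

### 4.2 What a finite expansion cannot decide

At a point where $\nabla R\ne0$, an error of order $o(\rho^4)$ already implies exact fusion, by (6). On the sphere, the example of Anonymous (2027, Proposition C.5) first fails at order five. One might hope that some higher fixed order always suffices. It does not.

**Theorem 4.2 (Contact of arbitrarily high order).** *Let $\mathcal M$ have constant curvature $\kappa\ne0$. For every $n$ there is a tree with three inputs and $w=(1/3,1/3,1/3)$ that satisfies $\mathcal E_p(\rho)=\mathcal O(\rho^n)$ at every $p$, but fuses on no local mean domain.*

Appendix D shows that any finite Taylor polynomial of a subtree can be cancelled by averaging it, with positive weights, against other subtrees. Theorem 3.1 shows that for the subtree $x_1\#_{1/2}x_2$ the cancellation is never exact.

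## 5 DISCUSSION, LIMITATIONS, AND CONCLUSION

**Practical reading.** Lossless fusion can be decided by inspecting the weights, with no probes and no curvature computation. A small measured error is not evidence of exact fusion, even if it decays like a high power of the feature radius.

**Limitations.** The results concern exact squared-distance means with fixed positive weights. They do not cover input-dependent weights or inputs confined to a special subset, and they do not decide when two arbitrary deep networks agree. The error bounds are asymptotic for each fixed tree. Theorem 4.2 gives no bound on the size of its trees.

**Conclusion.** Geometry enters the exact fusion problem only through the distinction between flat and nonflat. In the flat case all trees fuse, and in the nonflat case precisely the radial trees do.

## A RADIAL TREES FUSE IN EVERY GEOMETRY

### A.1 Confinement to the legs

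*Proof of Lemma 2.2.* Suppose $e_i-w=c(e_j-w)$ with $i\ne j$. A third coordinate gives $c=1$, which is impossible. Distinct legs thus have linearly independent directions and meet only at $w$. If each edge lies on a leg, then clearly $\mathcal A(\mathcal T)=0$.

Conversely, let $\mathcal T$ be radial and put $a_N=\omega^N-w$. Fix $N$ with $a_N\ne0$. Among the nodes $M$ with $a_M=c\,a_N$ for some $c>0$, keep those with the largest $c$. Of these, choose one whose subtree has the least height.

Suppose this $M$ is internal. By radiality its children satisfy $a_{M_j}=c_ja_N$. Maximality gives $c_j\le c$, and (3) gives $\sum_j\theta_jc_j=c$. Hence every $c_j$ equals $c$, contradicting the choice of height. So $M$ is a leaf and $c\,a_N=e_i-w$ for some $i$. Since $c\ge1$, we obtain $\omega^N\in\ell_i$.

Every node therefore lies on a leg. If the ends of an edge had no common leg, their vectors $a_N,a_{N'}$ would be linearly independent, contrary to radiality. □

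### A.2 Exact fusion

If $\gamma:[0,1]\to U$ is a minimizing geodesic, then $\operatorname{Log}_{\gamma(s)}\gamma(t)=(t-s)\dot\gamma(s)$. Equation (2) gives

$$\mathcal B_\theta\big(\gamma(t_1),\dots,\gamma(t_k)\big)=\gamma\Big(\sum_j\theta_jt_j\Big). \tag{7}$$

**Proposition A.1 (Sufficiency).** *A radial tree satisfies $F_{\mathcal T}=\mathcal B_w$ on $U^m$ for every local mean domain $U$.*

*Proof.* For $m\le2$, apply (7) at each node. For $m\ge3$, put $z=\mathcal B_w(x)$ and $v_i=\operatorname{Log}_zx_i$, so that $\sum_iw_iv_i=0$. We prove by induction from the leaves that

$$\omega^N=(1-t)w+te_i\quad\Longrightarrow\quad F_N=z\#_tx_i .$$

By Lemma 2.2, this covers every node. Its conclusion also gives $\operatorname{Log}_zF_N=tv_i=\sum_k\omega^N_kv_k$.

The claim holds at leaves. Let $N$ be internal. If $t>0$, all its children lie on $\ell_i$, and their parameters average to $t$. The claim then follows from (7). If $t=0$, the induction hypothesis yields

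$$\sum_j\theta_j\operatorname{Log}_zF_{N_j}=\sum_k\omega^N_kv_k=\sum_kw_kv_k=0,$$

so $F_N=z$. The root has $t=0$. □

## B QUARTIC CALCULUS ALONG THE EDGES

Throughout this appendix we use normal coordinates at $p$, and all curvature tensors are evaluated at $p$.

### B.1 The geodesic equation through second order

Write the geodesic equation as $\ddot c=-\Gamma_c(\dot c,\dot c)$. For fixed $Z$, put $P(x,\delta)=(\nabla_xR)(x,\delta,\delta,Z)$. The second Bianchi identity gives

$$P(x,\delta)+P(\delta,x)=(\nabla_ZR)(x,\delta,\delta,x). \tag{8}$$

**Lemma B.1 (Christoffel expansion).** *One has $\Gamma_x(\delta,\delta)=\frac23R(x,\delta)\delta+\Gamma^{(2)}(x,\delta)+\mathcal O(\|x\|^3\|\delta\|^2)$, where*

$$\langle\Gamma^{(2)}(x,\delta),Z\rangle=\tfrac1{12}\big(5P(x,\delta)-P(\delta,x)\big). \tag{9}$$

*Proof.* The Taylor expansion of the metric is (Gray, 1973)

$$g_x(a,b)=\langle a,b\rangle-\tfrac13R(x,a,b,x)-\tfrac16(\nabla_xR)(x,a,b,x)+\mathcal O(\|x\|^4).$$

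Since $g$ is smooth, the remainder has first derivatives of order $\mathcal O(\|x\|^3)$. Differentiate in $x$ and use the curvature symmetries and (8). Up to errors of order $\|x\|^3\|\delta\|^2$,

$$\begin{aligned}
(\partial_\delta g)_x(\delta,Z)&=\tfrac13R(x,\delta,\delta,Z)+\tfrac16\big(P(x,\delta)-P(\delta,x)\big),\\
-\tfrac12(\partial_Zg)_x(\delta,\delta)&=\tfrac13R(x,\delta,\delta,Z)+\tfrac1{12}\big(3P(x,\delta)+P(\delta,x)\big).
\end{aligned}$$

The left sides add up to $g_x(\Gamma_x(\delta,\delta),Z)$. Because $\Gamma_x=\mathcal O(\|x\|)$ and $g_x-g_0=\mathcal O(\|x\|^2)$, replacing $g_x$ by $g_0$ changes only the remainder. □

### B.2 An additive formula for the tree

**Lemma B.2 (Edge expansion).** *Fix arbitrary $v_1,\dots,v_m\in T_p\mathcal M$ and let $x_i=\operatorname{Exp}_p(\rho v_i)$. Put $\mu_N=\sum_i\omega_i^Nv_i$, and on each edge put $\delta=\mu_{N'}-\mu_N$. Then*

$$\begin{aligned}
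\operatorname{Log}_pF_{\mathcal T}(x)={}&\rho\sum_iw_iv_i+\frac{\rho^3}3\sum_{N\to N'}\pi_{N'}R(\mu_N,\delta)\delta\\
&+\rho^4\sum_{N\to N'}\pi_{N'}\int_0^1(1-t)\,\Gamma^{(2)}(\mu_N+t\delta,\delta)\,dt+\mathcal O(\rho^5).
\end{aligned} \tag{10}$$

*Proof.* Let $u_N=\operatorname{Log}_pF_N$. For an edge, let $c:[0,1]\to T_p\mathcal M$ be the coordinate expression of the geodesic from $F_N$ to $F_{N'}$. Small balls about $p$ are local mean domains, so all outputs and these geodesics stay within distance $\mathcal O(\rho)$ of $p$. Hence $c,\dot c=\mathcal O(\rho)$ and $\ddot c=\mathcal O(\rho^3)$. Taylor's formula gives the exact identity

$$u_N=u_{N'}-\dot c(0)+I_{N'},\qquad I_{N'}=\int_0^1(1-t)\,\Gamma_{c(t)}(\dot c(t),\dot c(t))\,dt. \tag{11}$$

By the Karcher equation at $F_N$, the initial velocities $\dot c(0)$ of its edges have weighted sum zero. Thus $u_N=\sum_j\theta_j(u_{N_j}+I_{N_j})$. Iterating, we find $u_N=\rho\mu_N+\mathcal O(\rho^3)$ at every node, and

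$$\operatorname{Log}_pF_{\mathcal T}(x)=\rho\sum_iw_iv_i+\sum_{N\to N'}\pi_{N'}I_{N'}.$$

The endpoint estimates and the bound on $\ddot c$ imply, uniformly in $t$,

$$c(t)=\rho(\mu_N+t\delta)+\mathcal O(\rho^3),\qquad \dot c(t)=\rho\delta+\mathcal O(\rho^3).$$

Insert these into Lemma B.1. The errors contribute $\mathcal O(\rho^5)$ to $I_{N'}$. Since $R(\mu_N+t\delta,\delta)=R(\mu_N,\delta)$ and $\int_0^1(1-t)\,dt=1/2$, we obtain (10). □

### B.3 Averaging isolates a sum of squares

*Proof of Theorem 3.2.* Replacing each $v_i$ by $hv_i$ replaces each $\mu_N$ by $h\mu_N$. The linear term in (10) is zero. The cubic term averages to zero because $-I\in G$.

Put $k=(\nabla_ZR)(X,Y,Y,X)$. For $x,\delta\in\operatorname{span}\{X,Y\}$,

$$P(x,\delta)=[x,\delta]\,B(x,\delta),\qquad B(x,\delta):=(\nabla_xR)(X,Y,\delta,Z).$$

The form $B$ is bilinear, and (8) gives $B(X,Y)-B(Y,X)=k$.

Consider the operation $B\mapsto\frac18\sum_{h\in G}\det(h)B(h\cdot,h\cdot)$ on bilinear forms on the plane. It fixes alternating forms. It annihilates symmetric forms: the coordinate reflections force the diagonal entries of the average to vanish, and the coordinate swap does the same for the off-diagonal entry. It therefore sends $B$ to its alternating part $\frac k2[\cdot,\cdot]$.

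Since $[hx,h\delta]=\det(h)[x,\delta]$, both $P(hx,h\delta)$ and $P(h\delta,hx)$ have average $\frac k2[x,\delta]^2$. By (9),

$$\frac18\sum_{h\in G}\langle\Gamma^{(2)}(hx,h\delta),Z\rangle=\frac k6[x,\delta]^2 .$$

On an edge, $[\mu_N+t\delta,\delta]=[\mu_N,\mu_{N'}]$ for every $t$. Substitution in (10) proves (5).

For (6), choose $X,Y,Z$ attaining $|\nabla R|_p$. For independent uniform sign vectors $\sigma,\tau\in\{\pm1\}^m$, set

$$v_i=\frac{(\sigma_i-\sigma\cdot w)X+(\tau_i-\tau\cdot w)Y}{\sqrt8}.$$

Then $\|v_i\|\le1$ and $\sum_iw_iv_i=0$. With $a=\omega^N-w$ and $b=\omega^{N'}-w$,

$$[\mu_N,\mu_{N'}]=\frac18\sum_{i,j}\sigma_i\tau_j(a_ib_j-a_jb_i),\qquad \mathbb E\,[\mu_N,\mu_{N'}]^2=\frac{\|a\wedge b\|^2}{32}.$$

Some choice of signs therefore makes the edge sum in (5) at least $\mathcal A(\mathcal T)/32$. On each of the eight probes the fused mean is $p$, so the error is $\|\operatorname{Log}_pF_{\mathcal T}\|$. The left side of (5) is thus at most $\mathcal E_p(\rho)$, and (6) follows. □

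## C LOCALLY SYMMETRIC SPACES AND THE TRIPOD

### C.1 Fusion on the tripod forces radiality

The tripod $\mathsf Y$ consists of three copies of $[0,\infty)$ glued at a point $o$, with the path metric. An *open ray* is one of these copies with $o$ removed. Define the folding map $\beta_i(y)$ to be $d(o,y)$ on ray $i$ and $-d(o,y)$ elsewhere. For $i\ne k$ we have $\beta_i+\beta_k\le0$, with strict inequality exactly on the third open ray.

Given points $y_j$ and weights $\theta_j$, put $\bar\beta_i=\sum_j\theta_j\beta_i(y_j)$. At distance $s$ along ray $i$, the mean objective equals $\sum_j\theta_j(s-\beta_i(y_j))^2$. At most one $\bar\beta_i$ is positive. If $\bar\beta_i>0$, the unique mean $\bar y$ lies at distance $\bar\beta_i$ on ray $i$. If none is positive, then $\bar y=o$.

This formula shows that the mean is continuous in the points, and that the union of any two rays is closed under means. It also gives

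$$\beta_i(\bar y)\ge\bar\beta_i,\qquad\text{with equality if $\bar y$ is on open ray $i$.} \tag{12}$$

Indeed, on another open ray $k$ we have $\beta_i(\bar y)=-\bar\beta_k\ge\bar\beta_i$, and at $o$ we have $0\ge\bar\beta_i$.

Let $m=3$. Call a triple *balanced* if $x_i$ lies on ray $i$ at distance $u_i/w_i$, where $(u_1,u_2,u_3)$ is a permutation of $(1,1-s,s)$ for some $s\in[0,1]$. The formula above gives $\mathcal B_w(x)=o$ for every balanced triple.

**Lemma C.1 (Tripod rigidity).** *If a tree with three labels outputs $o$ on every balanced triple, then it is radial.*

*Proof.* Take $u=(1,1-s,s)$ and write $F_N(s)$ for the node outputs. Telescoping over the internal nodes gives

$$\sum_N\pi_N\Big(\beta_1(F_N)-\sum_j\theta_j\beta_1(F_{N_j})\Big)=\beta_1(F_{\mathcal T})-\sum_iw_i\beta_1(x_i)=0.$$

Every summand is nonnegative by (12). Therefore

$$\beta_1(F_N)=\sum_j\theta_j\beta_1(F_{N_j}) \tag{13}$$

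at every internal node. Put $L_i^N=\omega_i^N/w_i$. Induction from the leaves yields

$$\beta_1(F_N(s))=L_1^N-(1-s)L_2^N-sL_3^N. \tag{14}$$

On an interval where (14) is negative, the continuous path $F_N(s)$ stays on just one of the open rays 2 and 3. If the interval contains $s=0$, that ray is ray 2, because at $s=0$ all inputs lie on rays 1 and 2. If it contains $s=1$, that ray is ray 3.

*Every node lies on a leg.* If $L_1^N<\min(L_2^N,L_3^N)$, then (14) is negative on all of $[0,1]$, contradicting the preceding paragraph. The same argument applies after permuting the labels, so the minimum of $L^N_1,L^N_2,L^N_3$ is attained at least twice. Hence $\omega^N=aw+be_i$ for some $i$ and some $a,b\ge0$. Summing coordinates gives $a+b=1$, so $\omega^N\in\ell_i$.

*Every edge lies on a leg.* Otherwise, after permuting labels, some edge $N\to N'$ has $\omega^N=(1-t)w+te_2$ and $\omega^{N'}=(1-t')w+t'e_3$ with $t,t'>0$. Equation (14) becomes

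$$\beta_1(F_N(s))=-(1-s)t/w_2,\qquad \beta_1(F_{N'}(s))=-st'/w_3 .$$

These are negative on $[0,1)$ and $(0,1]$, respectively. At $s=1/2$, the parent therefore lies on open ray 2 and the child on open ray 3. Add (13) to the equality case of (12) for $\beta_2$:

$$0=(\beta_1+\beta_2)(F_N)=\sum_j\theta_j(\beta_1+\beta_2)(F_{N_j}).$$

All terms on the right are nonpositive, and the term for $N'$ is negative. This contradiction shows that the tree is radial. □

### C.2 The tripod as a large-scale limit

Choose three geodesic rays from $p\in\mathbb H^2$ at mutual angles $2\pi/3$. Let $\iota_\lambda:\mathsf Y\to\mathbb H^2$ send the point at distance $s$ on ray $i$ to the point at distance $\lambda s$ on the corresponding geodesic ray.

**Lemma C.2 (Convergence of outputs).** *For every tree and every $y\in\mathsf Y^m$,*

$$d\big(F_{\mathcal T}(\iota_\lambda y_1,\dots,\iota_\lambda y_m),\,\iota_\lambda F_{\mathcal T}(y)\big)=o(\lambda)\qquad(\lambda\to\infty).$$

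*Proof.* For points at distances $a,b$ on different rays, the law of cosines gives

$$\cosh d=\cosh a\cosh b+\tfrac12\sinh a\sinh b\ge e^{a+b}/4.$$

Hence $a+b-\log4\le d\le a+b$, and for all $q,q'\in\mathsf Y$,

$$|d(\iota_\lambda q,\iota_\lambda q')-\lambda d(q,q')|\le\log4 . \tag{15}$$

The filled ideal triangle spanned by the rays is closed and convex. It lies within a bounded distance $C$ of the rays: outside a compact set it consists of three cusps, each containing the end of a ray and having width tending to zero. Closed convex subsets of $\mathbb H^2$ are closed under means, since projection onto such a set does not increase the distance to any of its points. Thus every node output lies in this triangle and within $\mathcal O(\lambda)$ of $p$.

Proceed by induction from the leaves. At an internal node, let $z_\lambda$ be the hyperbolic output and $\bar y$ the tripod output. Let $\Phi_\lambda$ and $\Phi$ be the objectives they minimize. Choose $q_\lambda\in\mathsf Y$ with $d(z_\lambda,\iota_\lambda q_\lambda)\le C$. These points form a bounded family. The induction hypothesis and (15) give

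$$\Phi(q_\lambda)+o(1)=\lambda^{-2}\Phi_\lambda(z_\lambda)\le\lambda^{-2}\Phi_\lambda(\iota_\lambda\bar y)=\Phi(\bar y)+o(1).$$

Every limit point of $q_\lambda$ minimizes $\Phi$, so $q_\lambda\to\bar y$. By (15), $d(z_\lambda,\iota_\lambda\bar y)=o(\lambda)$. □

*Proof of Theorem 3.3.* Since $\mathcal T$ is not radial, $m\ge3$ and some edge has a nonzero minor in (4), say in coordinates $i,j$. Merge all the other labels into one. The resulting tree has three labels and the same nonzero minor. Its output and its fused mean are restrictions of the original ones, so we may assume $m=3$.

Lemma C.1 gives $y\in\mathsf Y^3$ with $c:=d(F_{\mathcal T}(y),\mathcal B_w(y))>0$. Apply Lemma C.2 to $\mathcal T$ and to the single mean, and use (15). With $r=\max_id(o,y_i)>0$, we obtain $\mathcal E_p(\lambda r)\ge c\lambda-o(\lambda)$. □

### C.3 Analytic continuation in the curvature

We use two classical theorems (Helgason, 1978, Chapter IV, §§5 and 7). A manifold with $\nabla R=0$ is locally isometric to a symmetric space. In a symmetric space, a tangent subspace $\Pi$ with $R(\Pi,\Pi)\Pi\subset\Pi$ exponentiates to a totally geodesic submanifold, which is again symmetric.

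*Proof of Proposition 3.4.* Choose orthonormal $X,Y\in T_p\mathcal M$ whose sectional curvature $\kappa$ has maximal absolute value. Then $\kappa\neq0$. Rotate $X$, and then $Y$, toward a vector $Z$ orthogonal to both. The first derivatives of the sectional curvature vanish, so $R(X,Y,Y,Z)=R(Y,X,X,Z)=0$. The plane $\Pi=\operatorname{span}\{X,Y\}$ thus satisfies $R(\Pi,\Pi)\Pi\subset\Pi$. It is tangent to a totally geodesic surface of constant curvature $\kappa$. Near $p$, a mean taken in this surface solves the ambient equation (2). Hence $\mathcal T$ fuses on the surface near $p$.

For real $k$, the metric $g_k=(1+k\|x\|^2/4)^{-2}\|dx\|^2$ near $0\in\mathbb R^2$ has curvature $k$. Its exponential and logarithm maps are jointly real analytic in $k$ and their arguments near zero. When all points are at the origin, the derivative of the left side of (2) in $z$ is $-I$. Apply the analytic implicit-function theorem at each node. For some $\varepsilon>0$, the coordinate difference

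$$E(k,x)=F_{\mathcal T}^{g_k}(x)-\mathcal B_w^{g_k}(x)$$

is then real analytic on the connected set $\{|k|<\varepsilon,\ \max_i\|x_i\|<\varepsilon\}$.

If $k$ has the sign of $\kappa$, then $g_k$ is locally isometric to a constant rescaling of our surface. Rescaling a metric does not change its means. For each such $k$, the function $E(k,\cdot)$ therefore vanishes near the origin, and hence identically. So $E$ vanishes on an open set, and $E\equiv0$.

Taking $k<0$ and rescaling shows that $F_{\mathcal T}=\mathcal B_w$ on a nonempty open subset of $(\mathbb H^2)^m$. On $\mathbb H^2$, squared distance is real analytic and has positive definite Hessian in each variable. Both maps are therefore analytic on the connected manifold $(\mathbb H^2)^m$, and they agree everywhere. □

## D CANCELLATION TO EVERY FINITE ORDER

### D.1 The space of Taylor polynomials

Work on the model surface of curvature $\kappa\ne0$. Identify the tangent space at a base point $o$ with $\mathbb R^2$, and let $J$ be rotation by $\pi/2$. Then

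$$R(a,b)c=-\kappa[a,b]\,Jc. \tag{16}$$

For $v=(v_1,v_2)\in(\mathbb R^2)^2$, put $v_3=-v_1-v_2$ and $D=[v_1,v_2]$. In this appendix, a tree $\mathcal S$ may use any nonempty subset of the labels $1,2,3$. Define the analytic germ

$$\xi^{\mathcal S}(v)=\operatorname{Log}_oF_{\mathcal S}(\operatorname{Exp}_ov_1,\operatorname{Exp}_ov_2,\operatorname{Exp}_ov_3)=\sum_k\xi_k^{\mathcal S}(v),$$

where $\xi_k^{\mathcal S}$ is homogeneous of degree $k$. The germ is $O(2)$-equivariant, so only odd degrees occur.

Let $\mathcal P_k$ be the space of $O(2)$-equivariant polynomial maps $(\mathbb R^2)^2\to\mathbb R^2$ that are homogeneous of degree $k$. Polynomial invariants of the orthogonal group are generated by inner products (Weyl, 1939). Applying this to $\langle u(v),y\rangle$ shows that every $u\in\mathcal P_k$ has the form $P_1v_1+P_2v_2$, with $P_1,P_2$ polynomials in $q_{ab}=\langle v_a,v_b\rangle$, $a,b\in\{1,2\}$. Set

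$$\mathcal H_1=\mathcal P_1,\qquad \mathcal H_k=\{D\,Ju:u\in\mathcal P_{k-2}\}\quad(k=3,5,\dots).$$

We claim that $\xi_k^{\mathcal S}\in\mathcal H_k$. This is clear for $k=1$. By (7), the germ is linear on collinear pairs. For $k\ge3$, the polynomial $\xi^{\mathcal S}_k$ thus vanishes on all real pairs $(sa,ta)$, and hence on all complex ones. These form the zero set of the irreducible polynomial $D$, so $D$ divides $\xi_k^{\mathcal S}$. Both $D$ and $J$ change sign under reflections, so $J^{-1}\xi^{\mathcal S}_k/D$ is equivariant, as claimed.

For odd $n$, let $\mathcal C_n\subset\mathcal H_{\le n}:=\mathcal H_1\oplus\mathcal H_3\oplus\dots\oplus\mathcal H_n$ consist of all finite nonnegative combinations of the degree-$n$ Taylor polynomials of the germs $\xi^{\mathcal S}$.

### D.2 Three operations on trees

**Dilation.** The equal-weight mean of the three inputs is $o$. For $0<\eta<1$, replace each leaf $x_i$ by $\mathcal B_{(1/3,1/3,1/3)}(x)\#_\eta x_i$. This changes the germ $\xi^{\mathcal S}(v)$ to $\xi^{\mathcal S}(\eta v)$.

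**Averaging.** Join trees $\mathcal S_j$ under a new root with weights $\theta_j$, and put $\bar\xi=\sum_j\theta_j\xi^{\mathcal S_j}$. The new germ satisfies

$$\xi=\bar\xi+\mathcal O(\|v\|^2\|\bar\xi\|). \tag{17}$$

To see this, write $\operatorname{Log}_yx=x-y+r(x,y)$ in normal coordinates. By (11), the smooth map $r$ vanishes to third order at the origin. Also $r(x,0)=0$, so $\|r(x,y)\|\le C(\|x\|+\|y\|)^2\|y\|$. The Karcher equation gives $\xi=\bar\xi+\mathcal O(\|v\|^2\|\xi\|)$, which implies (17).

**Midpoints.** Lemma B.2 and oddness give

$$\operatorname{Log}_o(\operatorname{Exp}_oa\,\#_{1/2}\operatorname{Exp}_ob)=\tfrac12(a+b)+\tfrac1{12}R(a,b)(b-a)+M(a,b). \tag{18}$$

Here $M$ has only terms of degree at least five, and $M(a,0)=0$ by (7).

### D.3 Every Taylor polynomial can be cancelled

**Lemma D.1 (The cone is the whole space).** *For every odd $n$, $\mathcal C_n=\mathcal H_{\le n}$.*

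*Proof.* For $n=1$, the leaves give $v_1,v_2,v_3$. These span $\mathcal H_1$ and sum to zero, so they generate it as a cone.

Let $n\ge3$ and assume the claim for $n-2$. If the convex cone $\mathcal C_n$ is proper, there is a nonzero linear functional $\phi=\sum_k\phi_k$ on $\mathcal H_{\le n}$ that is nonnegative on it. Let $k$ be the least index with $\phi_k\ne0$. Dilating a tree, dividing by $\eta^k$, and letting $\eta\downarrow0$ gives $\phi_k(\xi_k^{\mathcal S})\ge0$ for every $\mathcal S$. The induction hypothesis excludes $k<n$. So $\phi=\phi_n$, and it suffices to prove $\phi_n=0$.

*The case $n=3$.* With indices taken cyclically, $[v_i,v_{i+1}]=D$. By (16) and (18), the tree $x_i\#_{1/2}x_{i+1}$ has cubic term $-\frac\kappa{12}DJ(v_{i+1}-v_i)$. These three terms span $\mathcal H_3$ and sum to zero. Hence $\phi_3=0$.

*The case $n\ge5$.* Let $0\ne H\in\mathcal H_{n-2}$. By induction $H\in\mathcal C_{n-2}$. Normalizing the coefficients of such a combination and using (17) gives a tree with germ

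$$cH+H'+\mathcal O(\|v\|^{n+2}),\qquad c>0,\quad H'\in\mathcal H_n.$$

Dilate this tree by $\eta$ and take its midpoint with the leaf $x_i$. In (18), set $a=v_i$, so that $b=\mathcal O(\|v\|^{n-2})$. The term $R(a,b)b$ has degree at least $2n-3>n$, and $M(a,b)$ has degree at least $n+2$. The degree-$n$ term of the new germ is therefore

$$\tfrac c{12}\,\eta^{n-2}R(H,v_i)v_i+\tfrac12\eta^nH'.$$

Apply $\phi_n$, divide by $\eta^{n-2}$, and let $\eta\downarrow0$. This gives $\phi_n(R(H,v_i)v_i)\ge0$. The same holds for $-H$, so the value is zero. For $H=DJu$, equation (16) gives $R(H,v_i)v_i=\kappa DJ\big(\langle u,v_i\rangle v_i\big)$.

It remains to check that the maps $\langle u,v_i\rangle v_i$, with $u\in\mathcal P_{n-4}$ and $i\in\{1,2,3\}$, span $\mathcal P_{n-2}$. First take $n=5$ and $u=v_j$ for $j\in\{1,2\}$. The span contains

$$q_{j1}v_1,\qquad q_{j2}v_2,\qquad q_{j1}v_2+q_{j2}v_1 .$$

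It thus contains all six maps $q_{ab}v_c$, which span $\mathcal P_3$. For larger $n$, multiply $u$ by monomials in the $q_{ab}$. Hence $\phi_n=0$, a contradiction. □

*Proof of Theorem 4.2.* We may take $n$ odd. Let $\mathcal S_0=x_1\#_{1/2}x_2$. By Lemma D.1, the negative of its degree-$n$ Taylor polynomial lies in $\mathcal C_n$. There are therefore trees $\mathcal S_1,\dots,\mathcal S_r$ and positive weights $\theta_0,\dots,\theta_r$, summing to one, such that

$$\sum_{j=0}^r\theta_j\xi^{\mathcal S_j}=\mathcal O(\|v\|^{n+2}).$$

Join these trees under one root to form $\mathcal T$. By (17), $\xi^{\mathcal T}=\mathcal O(\|v\|^{n+2})$. In particular its linear term $\sum_iw_iv_i$ vanishes, so $w=(1/3,1/3,1/3)$. The node $\mathcal S_0$ has effective weight $(1/2,1/2,0)$, which lies on no leg. By Lemma 2.2 and Theorem 3.1, $\mathcal T$ fuses on no local mean domain of $\mathcal M$.

Finally, take any three inputs within distance $\rho$ of $p\in\mathcal M$. Put $z=\mathcal B_w(x)$ and $v_i=\operatorname{Log}_zx_i$. These vectors have norm $\mathcal O(\rho)$ and sum to zero, so they lie in a plane. In constant curvature, that plane is tangent to a totally geodesic surface of curvature $\kappa$, and this surface contains all node outputs. Consequently,

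$$d(F_{\mathcal T}(x),\mathcal B_w(x))=\|\xi^{\mathcal T}(v)\|=\mathcal O(\rho^{n+2})$$

uniformly over the inputs. □
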